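\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand\bx{\boldsymbol{x}}
\newcommand\by{\boldsymbol{y}}
\newcommand\bs{\boldsymbol{s}}
\newcommand\btheta{\boldsymbol{\theta}}
\newcommand\E{\mathbb{E}}
\newcommand\td{\tilde{d}}

\title{A Simple Proof of the Batch-Regret Tradeoff\\ for Batch Linear Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Ji and Zhou determined, up to logarithmic factors, the optimal regret of $M$-batch learning in $K$-armed linear contextual bandits with stochastic contexts, for every $M$, every $K$ and every horizon $T$ at least the dimension $d$. We give a short and elementary proof of their main theorem, the upper bound in the \emph{context-blind} setting, over the same range of parameters.

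We keep their elimination framework and replace its exploration procedure by $O(\log(KT))$ rounds of weight doubling. The new procedure is analyzed in about a page, using exchangeability and counting. Neither matrix concentration nor the elliptical potential lemma is needed. The algorithm runs in polynomial time, the logarithmic factors improve, and the \emph{context-aware} upper bound follows in a few more lines.
\end{abstract}

\section{Introduction}

In a linear contextual bandit, a learner repeatedly picks one of $K$ arms. Each arm is described by a feature vector in $\mathbb{R}^d$, and its mean reward is an unknown linear function of that vector. In applications such as clinical trials and recommendation, the rule for picking arms can be revised only a few times. It is then natural to ask how the best achievable regret depends on the number of revisions.

\paragraph{Context-blind Batch Learning.} We work in the model of \citet{zhang2021}. A \emph{policy} assigns to every set $X$ of feature vectors a probability distribution on $X$.

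\begin{definition}\label{def:blind}
A learner uses $M$ batches in the \emph{context-blind setting} if it divides the $T$ steps into $M$ consecutive intervals and follows one policy throughout each interval. The length and the policy of an interval may depend only on data from earlier intervals.
\end{definition}

\paragraph{Context-aware Batch Learning.} In the \emph{context-aware setting}, the learner is also shown all the contexts of an interval after fixing its length and before fixing its policy.

\medskip

For multi-armed bandits, the tradeoff between batches and regret was found by \citet{perchet2016} and \citet{gao2019}. For linear bandits with i.i.d.\ contexts, \citet{han2020} treated Gaussian-type features. \citet{ruan2021} showed that $O(\log\log T)$ batches give nearly minimax regret for every context distribution, once $T$ exceeds a large power of $d$. \citet{zhang2021} then obtained matching upper and lower bounds for all $M$ and all $T\ge d$. Their upper bound rests on a new concentration inequality for matrix martingales with random upper bounds, which they derive from Lieb's concavity theorem. In this paper we show that scalar arguments suffice.

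\subsection{Our Contributions and Technical Ingredients}

\subsubsection{The Context-blind Tradeoff}

Throughout the paper, let
\[
L:=\lceil 64\ln(2KT)\rceil,\qquad \td:=dL,\qquad h:=\min\{K,d\}.
\]

\begin{theorem}\label{thm:main}
For all $K$, $T\ge d$ and $M\ge1$, Algorithm~\ref{alg:main} uses at most $M$ batches in the context-blind setting, performs $\mathrm{poly}(K,d,T)$ arithmetic operations, and has regret $R_T=O(\min\{M,\log\log(4T)\}\cdot\Gamma)$, where\footnote{The notation $O(\cdot)$ hides absolute constants only, and $\log$ has base $2$. For $M=1$ the first term of $\Gamma$ is undefined and is omitted.}
\[
\Gamma:=\min\left\{T^{\frac{1}{2-2^{-M+2}}}\,\td^{\frac{1-2^{-M+2}}{2-2^{-M+2}}},\;\;
T^{\frac{1}{2-2^{-M+1}}}\,\td^{\frac{1-2^{-M+1}}{2-2^{-M+1}}}\,h^{\frac{2^{-M+1}}{2-2^{-M+1}}}\right\}.
\]
\end{theorem}

Replacing $\td$ by $d$ changes $\Gamma$ by a factor of at most $\sqrt L$. So Theorem~\ref{thm:main} gives the bound of \citet[Theorem~1]{zhang2021} under the same assumptions. It also gives the finer bound reached at the end of their proof, which has $d\ln K$ in place of $\td$ and a factor $\mathrm{poly}\ln(Td)$ in front. The bound is attained by a modification of their algorithm; we do not analyze their exploration procedure, and we do not reprove their lower bounds.

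\begin{corollary}\label{cor:main}
For $T\ge\max\{d,4\}$ and $M=\lceil\log\log T\rceil+1$, we have $R_T=O(\sqrt{dT\log(KT)}\,\log\log T)$.
\end{corollary}

\subsubsection{Learning the Exploration Policy by Weight Doubling}

The hard part of Theorem~\ref{thm:main} is to learn, from a small sample of contexts, one policy that explores well during a much longer batch. Our main contribution is a new procedure for this task, $\mathtt{DoublingPolicy}$, together with its analysis (Lemma~\ref{lem:design}). The procedure starts from the uniform policy and repeatedly doubles the weight of each arm whose variance is far above the average in its context set.

\subsubsection{The Context-aware Tradeoff}

The same procedure gives the bound of \citet[Theorem~3]{zhang2021}.

\begin{theorem}\label{thm:aware}
In the context-aware setting, a variant of Algorithm~\ref{alg:main} satisfies Theorem~\ref{thm:main} with $h$ replaced by $1$.
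\end{theorem}

\subsection{Related Works}

\subsubsection{Contextual Bandits with Few Batches}

To our knowledge, \citet{zhang2021} give the only earlier proof of the full context-blind tradeoff. Like \citet{ruan2021} and \citet{zanette2021}, they build the exploration policy from a simulated run of reward-free LinUCB. \citet{hanna2023} reduce stochastic contexts to a fixed action set and obtain regret of order $d\sqrt T$, up to logarithms, with $O(\log\log T)$ batches. Reductions to offline regression \citep{simchi2022,qin2026} also need few batches, but in the linear model their bounds exceed $\sqrt{dT}$ by a factor $\sqrt K$ or $\sqrt d$. \citet{yu2026} give simple and nearly optimal algorithms with $O(\log\log T)$ parameter updates. Their action rule adapts to the contexts seen earlier in the same batch, which Definition~\ref{def:blind} forbids.

\subsubsection{Sources of the Techniques}

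Elimination with sample splitting comes from \citet{ruan2021} and \citet{zhang2021}. Our batch lengths merge the two schedules of the latter paper into one formula. Lemma~\ref{lem:loo} is an i.i.d.\ form of the leave-one-out bound on leverage scores of \citet{cohen2015}. Weight doubling is the reweighting method familiar from \citet{clarkson1995}. For a single known set of vectors, reweighting by variances goes back to \citet{titterington1976}, and \citet{cohen2019} showed that it suffices to average logarithmically many iterates. Comparing each term of an adapted sequence with a conditionally independent copy is a standard decoupling device \citep{delapena1999}. Our first batch uses the volumetric spanners of \citet{hazan2014}, built by local search as in \citet{bhaskara2023}. What we believe is new is the combination of these ideas in Section~\ref{sec:policy}.

\subsection{Organization}

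Section~\ref{sec:pre} sets up the model, and Section~\ref{sec:overview} explains the idea. Section~\ref{sec:alg} derives Theorem~\ref{thm:main} from Lemma~\ref{lem:design}, which is proved in Section~\ref{sec:policy}. Section~\ref{sec:aware} proves Theorem~\ref{thm:aware}, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:spanner} contains the short construction of volumetric spanners.

\section{Preliminaries}\label{sec:pre}

\paragraph{Linear Contextual Bandits with Stochastic Contexts.} An instance consists of a vector $\btheta\in\mathbb{R}^d$ with $\|\btheta\|_\infty\le1$ and a distribution $D$ over \emph{context sets}, that is, nonempty sets of at most $K$ vectors in $\mathbb{R}^d$. Both are unknown. We assume that almost surely $|\bx^\top\btheta|\le1$ for all $\bx\in X\sim D$. The norms of the features are unrestricted. At step $t\in[T]$ the learner sees an independent $X_t\sim D$, plays $\by_t\in X_t$, and earns $r_t=\by_t^\top\btheta+\epsilon_t$. The noises $\epsilon_t$ are independent, centered and $1$-sub-Gaussian. The regret is
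\[
R_T:=\E\sum_{t=1}^T\Big(\max_{\bx\in X_t}\bx^\top\btheta-\by_t^\top\btheta\Big).
\]

\paragraph{Notations.} We write $[n]=\{1,\dots,n\}$ and fix $\lambda:=1/(dT)$. The \emph{information matrix} of $\by_1,\dots,\by_n$ is $\sum_{i=1}^n(\by_i\by_i^\top+\lambda\mathbf{I})$. With this convention, information matrices add when lists are joined. For a positive definite matrix $A$, define the \emph{truncated variance} of an arm and the \emph{width} of a context set by
\[
v(\bx;A):=\min\{1,\bx^\top A^{-1}\bx\},\qquad w(X;A):=\max_{\bx\in X}\sqrt{L\cdot\bx^\top A^{-1}\bx}.
\]
A \emph{sample of a policy $\pi$ under $D$} is a vector $\by\sim\pi(X)$, where $X\sim D$.

\paragraph{Basic Facts.} For $c\ge0$, conjugating by $A^{-1/2}$ shows that
\begin{equation}\label{eq:order}
\bx^\top A^{-1}\bx\le c\quad\Longleftrightarrow\quad\bx\bx^\top\preccurlyeq cA.
\end{equation}
We use the Azuma--Hoeffding inequality \citep{hoeffding1963} in the following form. If $L$ events are adapted to a filtration and each has conditional probability at most $1/2$ given the past, then the probability that more than $L/2+s$ of them occur is at most $e^{-2s^2/L}$, for any $s\ge0$. We also use the following bound.

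\begin{lemma}[Leave one out]\label{lem:loo}
Let $\by_0,\by_1,\dots,\by_n\in\mathbb{R}^d$ be i.i.d., and let $A$ be the information matrix of $\by_1,\dots,\by_n$. Then $\E\,v(\by_0;A)\le2d/n$.
\end{lemma}
\begin{proof}
The matrix $G=A+\by_0\by_0^\top$ is a symmetric function of the $n+1$ vectors, and $\sum_{i=0}^n\by_i^\top G^{-1}\by_i\le\mathrm{Tr}(G^{-1}G)=d$. Hence $\E[\by_0^\top G^{-1}\by_0]\le d/(n+1)$. With $u=\by_0^\top A^{-1}\by_0$, the Sherman--Morrison formula gives $\by_0^\top G^{-1}\by_0=u/(1+u)\ge\frac12\min\{1,u\}$.
\end{proof}

\section{Technical Overview}\label{sec:overview}

Elimination reduces the bandit problem to the following design problem. From $N$ training contexts we must build a policy so that the information matrix $\Lambda$ of $n$ fresh samples of it satisfies
\[
\E\min\{1,w(X;\Lambda)\}=O\Big(\sqrt{\td/n}+\td/N\Big)
\]
on a fresh context $X$. Since $n$ can be much larger than $N$, it matters that the last term has no square root.

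\citet{zhang2021} run a greedy process over the training contexts, clip the chosen vectors, and bound the resulting variances by the elliptical potential lemma. They then show that fresh data dominate a multiple of the training matrix in the semidefinite order. The clipping threshold depends on the training data, and this is why they need a new matrix inequality.

We never compare training data with fresh data in the semidefinite order, since only the $K$ arms of $X$ matter. We build $L$ policies, each from $m=N/L$ new training contexts, so that the training data of each round are i.i.d.\ given the earlier rounds. Fix an arm of $X$.
\begin{enumerate}
\item Because of weight doubling, in most rounds the arm's variance is at most a constant times the average variance in $X$.
\item By symmetry, in each round $m$ fresh samples are at least as good for this arm as the $m$ training samples with probability at least $1/2$. The $L$ rounds give enough trials for a union bound over the arms.
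\item By Lemma~\ref{lem:loo}, the average variance has expectation $O(d/m)$.
\end{enumerate}
So the arm has small variance with respect to a constant fraction of the $n/m$ fresh blocks of size $m$. Adding up these blocks gives the term $\sqrt{\td/n}$. The term $\td/N=d/m$ accounts for the event that the average variance is too large for the truncation in $v$ to be ignored.

\section{Context-blind Batch Learning: The Algorithm and Its Regret}\label{sec:alg}

Batch $k$ of Algorithm~\ref{alg:main} produces an information matrix $\Lambda_k$ and an estimate $\hat\btheta_k$. For any context set $X$, these define nonempty sets of surviving arms by $X^{(1)}:=X$ and
\[
X^{(k+1)}:=\Big\{\bx\in X^{(k)}:\ \max_{\by\in X^{(k)}}(\by-\bx)^\top\hat\btheta_k\le2w(X^{(k)};\Lambda_k)\Big\}.
\]
The first batch has no training data. It uses the following known fact, proved in Appendix~\ref{app:spanner}.

\begin{lemma}[Volumetric spanner]\label{lem:spanner}
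Given a context set $X$, one can compute in $\mathrm{poly}(K,d)$ operations a nonempty list $S(X)$ of at most $3h$ elements of $X$, with repetitions allowed, such that $\bx\bx^\top\preccurlyeq\sum_{\bs\in S(X)}\bs\bs^\top$ for all $\bx\in X$.
\end{lemma}

The algorithm has integer parameters $m\ge1$ and $n_1,\dots,n_M\ge2mL$, which we choose in Section~\ref{sec:together}.

\begin{algorithm}[ht]
\caption{\texttt{Batch Elimination}}\label{alg:main}
\begin{algorithmic}[1]
\STATE Let $\pi_1(X)$ pick a uniformly random entry of $S(X)$;
\FOR{$k=1,\dots,M$, halting as soon as $T$ steps have been played,}
\STATE For $n_k+mL$ steps, observe $X_t$ and play $\by_t\sim\pi_k(X_t^{(k)})$;
\STATE From the first $n_k$ of these steps, set $\Lambda_k\leftarrow\sum_t(\by_t\by_t^\top+\lambda\mathbf{I})$ and $\hat\btheta_k\leftarrow\Lambda_k^{-1}\sum_tr_t\by_t$;
\STATE From the last $mL$ of these steps, set $\pi_{k+1}\leftarrow\mathtt{DoublingPolicy}\big((X_t^{(k+1)})_t\big)$;
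\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Regret Analysis: Proof of Theorem~\ref{thm:main}}

For a completed batch $k$, let $\omega_k:=\E\min\{1,w(X^{(k)};\Lambda_k)\}$, where $X\sim D$ is independent of the first $k$ batches. The usual elimination argument bounds the regret of the next batch in terms of $\omega_k$.

\begin{lemma}\label{lem:elim}
For $k\ge1$, each step of batch $k+1$ has expected regret at most $4\omega_k+2/T$.
\end{lemma}
\begin{proof}
Let $X$ be the context of this step. Fix $i\le k$, and condition on $X$ and on the arms played in batch $i$. These are independent of the noises of batch $i$. For $\bx\in X$ put $\sigma^2=\bx^\top\Lambda_i^{-1}\bx$, and write
\[
\bx^\top(\hat\btheta_i-\btheta)=\sum_t(\bx^\top\Lambda_i^{-1}\by_t)\,\epsilon_t-n_i\lambda\,\bx^\top\Lambda_i^{-1}\btheta .
\]
The squared coefficients of the noises sum to at most $\sigma^2$. By Cauchy--Schwarz and $\Lambda_i\succcurlyeq n_i\lambda\mathbf{I}$, the last term has absolute value at most $\sigma\sqrt{n_i\lambda}\,\|\btheta\|_2\le\sigma$. By the sub-Gaussian tail bound, $|\bx^\top(\hat\btheta_i-\btheta)|\le\sqrt L\,\sigma$ except with probability $2e^{-(\sqrt L-1)^2/2}\le2e^{-L/8}$. Hence this inequality holds for all $\bx\in X$ and all $i\le k$ except with probability $2KTe^{-L/8}\le1/T$.

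In that case $\hat\btheta_i$ estimates the mean of every arm of $X^{(i)}$ to within $w(X^{(i)};\Lambda_i)$. So a best arm of $X$ survives all $k$ eliminations, and every arm of $X^{(k+1)}$ has regret at most $4w(X^{(k)};\Lambda_k)$. The lemma follows because the regret of a step never exceeds $2$.
\end{proof}

\subsubsection{The Width after the First Batch}

\begin{lemma}\label{lem:first}
$\omega_1\le\sqrt{6h\td/n_1}$.
\end{lemma}
\begin{proof}
Taking the trace against $\Lambda_1^{-1}$ in Lemma~\ref{lem:spanner} gives $\bx^\top\Lambda_1^{-1}\bx\le\sum_{\bs\in S(X)}\bs^\top\Lambda_1^{-1}\bs$ for all $\bx\in X$. The function $u\mapsto\min\{1,u\}$ is nondecreasing and subadditive on $[0,\infty)$, so
\[
\min\{1,w(X;\Lambda_1)\}^2\le L\max_{\bx\in X}v(\bx;\Lambda_1)\le L\sum_{\bs\in S(X)}v(\bs;\Lambda_1)\le3hL\;\E_{\by\sim\pi_1(X)}v(\by;\Lambda_1).
\]
By Lemma~\ref{lem:loo}, the right side has expectation at most $6h\td/n_1$. Now apply Jensen's inequality.
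\end{proof}

\subsubsection{The Width after the $k$-th Batch ($k\ge2$)}

Section~\ref{sec:policy} defines $\mathtt{DoublingPolicy}$ and proves the following guarantee.

\begin{lemma}\label{lem:design}
Let $D$ be any distribution over context sets, and let $2mL\le n\le T$. Let $\pi$ be the output of $\mathtt{DoublingPolicy}$ on $mL$ independent draws from $D$. Let $\Lambda$ be the information matrix of $n$ fresh independent samples of $\pi$ under $D$, and let $X\sim D$ be independent of all of this. Then
\[
\E\min\{1,w(X;\Lambda)\}=O\Big(\sqrt{\td/n}+d/m\Big).
\]
\end{lemma}

Let $k\ge2$ be a completed batch, so that $n_k\le T$. Condition on everything before the last $mL$ steps of batch $k-1$. This fixes the map $X\mapsto X^{(k)}$, and the images of all later contexts under this map are i.i.d. Applying Lemma~\ref{lem:design} to their common distribution gives
\begin{equation}\label{eq:later}
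\omega_k=O\Big(\sqrt{\td/n_k}+d/m\Big).
\end{equation}

\subsubsection{Putting the Batches Together}\label{sec:together}

If $M=1$ or $T\le\td$, then $\Gamma\ge T$. A single batch covering all $T$ steps then suffices, since $R_T\le2T$. So assume that $M\ge2$ and $T>\td$. Put $\eta:=2^{-M+2}\in(0,1]$ and
\begin{equation}\label{eq:g}
g:=\Gamma/\td=\min\Big\{(T/\td)^{\frac1{2-\eta}},\ (h^{\eta/2}\,T/\td)^{\frac1{2-\eta/2}}\Big\}\ge1 .
\end{equation}
We aim for regret $O(\Delta_k)$ per step in batch $k$, where
\[
\Delta_1:=1,\qquad\Delta_2:=\min\{1,\sqrt{h/g}\},\qquad\Delta_{k+1}:=\sqrt{\Delta_k/g}\quad(k\ge2).
\]
By induction, $1/g\le\Delta_k\le1$. Choose
\[
m:=\lceil gd\rceil,\qquad n_k:=\lceil2mL/\Delta_k\rceil .
\]
Then $\Gamma\le mL\le2\Gamma$ and $n_k\ge g\td/\Delta_k$.

\paragraph{The batches cover the horizon.} The recursion reads $g\Delta_{k+1}=\sqrt{g\Delta_k}$, so $g\Delta_M=\min\{g,\sqrt{gh}\}^{\eta}$. By \eqref{eq:g},
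\[
n_M\ge\frac{g^2\td}{g\Delta_M}=\td\max\big\{g^{2-\eta},\ g^{2-\eta/2}h^{-\eta/2}\big\}\ge T .
\]

\paragraph{Each batch costs $O(\Gamma)$.} Lemma~\ref{lem:first} and $\omega_1\le1$ give $\omega_1=O(\Delta_2)$. For $k\ge2$, \eqref{eq:later} gives $\omega_k=O(\sqrt{\Delta_k/g}+1/g)=O(\Delta_{k+1})$. Thus each step of batch $k$ has expected regret $O(\Delta_k+1/T)$. This is trivial for $k=1$ and follows from Lemma~\ref{lem:elim} for $k\ge2$. Batch $k$ has $O(\Gamma/\Delta_k)$ steps, and therefore $R_T=O(M\Gamma)$.

\paragraph{Large $M$.} Since $1/(2-\eta)\le(1+\eta)/2$, \eqref{eq:g} gives $\sqrt{T\td}\le\Gamma\le T^{\eta/2}\sqrt{T\td}$. For $M_0:=\lceil\log\log T\rceil+1$ batches we have $T^{\eta/2}\le2$. So if $M>M_0$, we use only $M_0$ batches, which at most doubles $\Gamma$.

The bound on the running time follows from Lemma~\ref{lem:spanner} and the description of Algorithm~\ref{alg:policy} below. This proves Theorem~\ref{thm:main}. Corollary~\ref{cor:main} is the case $M=M_0$, together with the bound $R_T\le2T\le2\sqrt{T\td}$ when $T\le\td$. \qed

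\section{Learning the Exploration Policy by Weight Doubling}\label{sec:policy}

Algorithm~\ref{alg:policy} builds policies $p_1,\dots,p_L$ and returns their uniform mixture. We write $p_j(\bx\mid X)$ for the probability that $p_j$ picks $\bx$ from $X$. The draws in the algorithm are simulated, and no rewards are used.

\begin{algorithm}[ht]
\caption{$\mathtt{DoublingPolicy}$}\label{alg:policy}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $mL$ context sets, divided into $L$ groups of size $m$;
\FOR{$j=1,\dots,L$}
\STATE For every context set $X$ and every $\bx\in X$, define
\[
p_j(\bx\mid X)\ \propto\ 2^{\#\{i<j\,:\ \bx\text{ is flagged in $X$ in round }i\}};
\]
\STATE Independently draw one arm by $p_j$ from each set in group $j$, and let $A_j$ be the information matrix of these $m$ arms;
\STATE Define $a_j(X):=\sum_{\bx\in X}p_j(\bx\mid X)\,v(\bx;A_j)$, and say that $\bx$ is \emph{flagged} in $X$ in round $j$ if $v(\bx;A_j)>24\,a_j(X)$;
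\ENDFOR
\STATE \textbf{return} $\pi:=\frac1L\sum_{j=1}^Lp_j$;
\end{algorithmic}
\end{algorithm}

The policy $p_j$ is determined by $A_1,\dots,A_{j-1}$. So it suffices to store the inverses of the $L$ matrices. From them, the flags and the distribution $\pi(X)$ of any given $X$ are computed in $O(KLd^2)$ operations.

\subsection{Analysis: Proof of Lemma~\ref{lem:design}}

We generate the $n$ fresh samples as follows. Given $A_1,\dots,A_L$, draw for each $j$ an infinite stream of samples of $p_j$ under $D$, all independent. Independently, draw $n$ uniform labels from $[L]$, and for each label take the next unused sample from the stream with that label. This yields $n$ independent samples of $\pi$.

Let $\nu_j$ be the number of labels equal to $j$. Cut stream $j$ into consecutive blocks of $m$ samples, and let $B_{j,b}$ be the information matrix of block $b$. Put $q:=\lfloor n/(2mL)\rfloor$, so that $q\ge n/(4mL)$. Since information matrices add,
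\begin{equation}\label{eq:blocks}
\Lambda\succcurlyeq\sum_{j:\,\nu_j\ge qm}\ \sum_{b=1}^qB_{j,b}.
\end{equation}
For each $\bx\in X$ and $b\in[q]$ we discard three kinds of rounds $j$.

\paragraph{Step 1: rounds in which $\bx$ is flagged.} Give each arm of $X$ weight $1$, and double its weight whenever it is flagged. In round $j$ the weights are proportional to $p_j(\cdot\mid X)$. By Markov's inequality, the flagged arms carry at most $1/24$ of the total weight. So the final total weight is at most
\[
K(25/24)^L\le2^{L/16}\cdot2^{L/16}=2^{L/8}.
\]
Hence every $\bx\in X$ is flagged in at most $L/8$ rounds.

\paragraph{Step 2: rounds in which the fresh block is worse for $\bx$.} Condition on $X$, and fix $\bx\in X$ and $b\in[q]$. Given $(A_i,B_{i,b})_{i<j}$, the policy $p_j$ is fixed and the matrices $A_j$ and $B_{j,b}$ are i.i.d. So the event
\begin{equation}\label{eq:worse}
v(\bx;B_{j,b})>v(\bx;A_j)
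\end{equation}
has conditional probability at most $1/2$. By the Azuma--Hoeffding inequality, the probability that it occurs in more than $5L/8$ rounds is at most $e^{-L/32}\le(2KT)^{-2}$. Let $E$ be the event that, for every $\bx\in X$ and $b\in[q]$, \eqref{eq:worse} occurs in at most $5L/8$ rounds. There are at most $KT$ pairs $(\bx,b)$, so $\Pr[E]\ge1-1/T$.

\paragraph{Step 3: rounds with a large average variance or too few labels.} Let
\[
\rho_j:=a_j(X)+\mathbb{I}[\nu_j<qm],\qquad\rho:=\frac1L\sum_{j=1}^L\rho_j .
\]
At most $L/8$ rounds have $\rho_j>8\rho$. Lemma~\ref{lem:loo}, applied to samples of $p_j$ given $A_1,\dots,A_{j-1}$, shows that $\E\,a_j(X)\le2d/m$. The binomial variable $\nu_j$ has mean $n/L\ge2qm$ and variance at most $n/L$. So Chebyshev's inequality gives $\Pr[\nu_j<qm]\le4L/n\le2/m$. Therefore
\begin{equation}\label{eq:rho}
\E\,\rho\le4d/m .
\end{equation}

\paragraph{Step 4: the remaining rounds.} Suppose that $E$ holds and $\rho<1/192$. Fix $\bx\in X$. For each $b\in[q]$, at least $L-L/8-5L/8-L/8=L/8$ rounds $j$ remain in which $\bx$ is not flagged, \eqref{eq:worse} fails, and $\rho_j\le8\rho$. In such a round $\rho_j<1$, so $\nu_j\ge qm$. Moreover,
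\[
v(\bx;B_{j,b})\le v(\bx;A_j)\le24\,a_j(X)\le192\rho<1 .
\]
The truncation in $v(\bx;B_{j,b})$ is therefore inactive, and \eqref{eq:order} gives $\bx\bx^\top\preccurlyeq192\rho\,B_{j,b}$. Summing over these pairs $(j,b)$ and using \eqref{eq:blocks}, we obtain
\[
\frac{qL}{8}\,\bx\bx^\top\preccurlyeq192\rho\,\Lambda .
\]
This holds for every $\bx\in X$, so $w(X;\Lambda)^2\le1536\rho/q$ by \eqref{eq:order}.

Outside this case we bound $\min\{1,w(X;\Lambda)\}$ by $1$. Markov's inequality, Jensen's inequality and \eqref{eq:rho} then give
\[
\E\min\{1,w(X;\Lambda)\}\le\frac1T+192\,\E\rho+\sqrt{\frac{1536\,\E\rho}{q}}\le\frac{769\,d}{m}+157\sqrt{\frac{\td}{n}},
\]
where we used $m\le T$ and $qm\ge n/(4L)$. \qed

\section{The Context-Aware Case}\label{sec:aware}

\begin{proof}[Proof of Theorem~\ref{thm:aware}]
Define $\Gamma$ and the parameters of Section~\ref{sec:together} with $1$ in place of $h$. As before, we may assume that $M\ge2$ and $T>\td$. We may also assume that $T>mL$, since otherwise $R_T\le2T\le4\Gamma$ for any policy.

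Add $mL$ steps at the start of the first batch, at a cost of $O(\Gamma)$ in regret. Their contexts are visible before the first policy is chosen. Let $\pi_1$ be the output of $\mathtt{DoublingPolicy}$ on these contexts, and make no other use of the added steps. Now \eqref{eq:later} holds for $k=1$ too, so $\omega_1=O(\sqrt{1/g})=O(\Delta_2)$. This replaces Lemma~\ref{lem:first}, and the rest of the proof is unchanged.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have reproved the upper bounds of \citet{zhang2021} for all $M$, $K$ and $T\ge d$. The simplification comes from making the training data of each round i.i.d.\ and from looking at one arm at a time. The potential argument is then replaced by a leave-one-out bound, and the comparison of training data with fresh data by a sequence of coin tosses. We have not tried to optimize the constants.

\appendix

\section{Proof of Lemma~\ref{lem:spanner}}\label{app:spanner}

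If $K\le d$, or if $X=\{\boldsymbol{0}\}$, take $S(X)=X$. Otherwise $h=d$, and we use local search as in \citet{bhaskara2023}. Work in the span of $X$. Start with a list $S$ of $3d$ elements of $X$ that spans this space, and let $G=\sum_{\bs\in S}\bs\bs^\top$.

Suppose that some $\bx\in X$ has $\bx^\top G^{-1}\bx>1$. Append $\bx$ to $S$, which multiplies $\det G$ by $1+\bx^\top G^{-1}\bx>2$. For the new $G$, the $3d+1$ numbers $\bs^\top G^{-1}\bs$ sum to at most $d$, so one of them is below $1/3$. Delete that entry, which multiplies $\det G$ by $1-\bs^\top G^{-1}\bs>2/3$. Each such exchange multiplies $\det G$ by more than $4/3$. There are finitely many lists, so the process stops. At that point $\bx\bx^\top\preccurlyeq G$ for all $\bx\in X$, by \eqref{eq:order}.

For the running time, include a greedy basis in the initial list. Its $i$-th vector is an element of $X$ at maximum distance $\sigma_i$ from the span of the earlier ones. Initially $\det G\ge\prod_i\sigma_i^2$. In the corresponding Gram--Schmidt coordinates, the $i$-th coordinate of every element of $X$ has absolute value at most $\sigma_i$. So Hadamard's inequality gives $\det G\le(3d)^d\prod_i\sigma_i^2$ for every list of $3d$ elements, and there are $O(d\log(3d))$ exchanges. \qed

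\end{document}
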